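\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{A mixed volume bound on the inverse volume process of the Brownian convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Panzo and Socher showed that the convex hull of standard Brownian motion in $\R^n$ reaches unit volume after a mean time between $\frac{2}{\pi}\Gamma(1+n/2)^{4/n}$ and $n\sqrt[n]{n!}$. We give a short proof of their upper bound that constructs no stopping times and optimizes no parameters. The path is cut into $n$ pieces of equal duration, and Jensen's inequality is applied to the mixed volume of their hulls. The resulting bound is strictly smaller for every $n\geq 2$. We also prove directly the half of Eldan's volume formula on which the lower bound rests, so that both bounds follow from textbook facts.
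\end{abstract}

\noindent\textbf{Keywords:} Brownian motion, convex hull, inverse process, mixed volume.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 52A39.

\section{Introduction}

Let $\W=\{\W_t:t\geq 0\}$ be a standard Brownian motion in $\R^n$ with $\W_0=\boldsymbol{0}$, and write $V$ for volume. The \emph{Brownian convex hull}, its volume, and the \emph{inverse volume process} are
\[
\cH_t:=\conv\{\W_s:0\leq s\leq t\},\quad V_t:=V(\cH_t),\quad \Theta_y^V:=\inf\{t\geq 0:V_t>y\}.
\]
By scaling, it is enough to consider the level $y=1$.

The mean of $V_1$ is known exactly. Eldan \cite{Eldan} proved that
\begin{equation}\label{eq:Eldan}
\E[V_1]=\left(\frac{\pi}{2}\right)^{n/2}\frac{1}{\Gamma(1+n/2)^2},
\end{equation}
and other derivations appear in \cite{KZ,Kabluchko}. The mean of $\Theta_1^V$ was first estimated by Cygan, Panzo, and \v{S}ebek \cite{CPS} in the plane. Panzo and Socher \cite[Theorem 1]{PS} then obtained bounds of the correct order $n^2$ in all dimensions.

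Their lower bound comes from \eqref{eq:Eldan} and Jensen's inequality. Their main result is the upper bound $n\sqrt[n]{n!}$. To prove it, they stop the path on leaving $n$ successive random cylinders, each determined by the earlier exit points. They compute the volume of the simplex spanned by these points and then choose the radii by solving a convex program. The arithmetic--geometric mean inequality would shorten the last step, but the recursive construction would remain.

The present paper dispenses with that construction. The volume of $\cH_n$ is at least the mixed volume of the hulls of the path over $[0,1],\dots,[n-1,n]$. After translation these hulls are independent, and a mixed volume is a positive linear functional of the support function of each argument. Jensen's inequality therefore lets us replace the hulls by balls, one at a time. The only distribution we need is that of a linear Brownian motion and its maximum at time $1$.

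Several ingredients have precedents. The closest is the upper bound on the planar inverse perimeter in \cite{CPS}, which combines Jensen's inequality with Cauchy's formula. Molchanov and Wespi \cite{MW} split a L\'evy path into independent pieces and use mixed volumes to show that positive moments are finite. Averaging out independent bodies one at a time is a familiar way to compute first moments; see \cite{Vitale} for the case of segments and \cite{BZ} for expected mixed volumes of hulls. Here a mixed volume serves as a lower bound for the volume and controls a negative moment.

\section{Main results}

The following statement contains both bounds of \cite[Theorem 1]{PS}. It is proved in Section \ref{sec:inverse}.

\begin{theorem}\label{thm:main}
Let $n\geq 1$. Then
\[
\frac{2}{\pi}\Gamma(1+n/2)^{4/n}\leq\E\left[\Theta_1^V\right]\leq\frac{4n}{\pi}\Gamma(1+n/2)^{2/n}\leq n\sqrt[n]{n!},
\]
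and the last inequality is strict if $n\geq 2$.
\end{theorem}

By Stirling's formula, this lowers the asymptotic constant $1/e$ of \cite{PS}.

\begin{corollary}
We have $\displaystyle\limsup_{n\to\infty}n^{-2}\,\E\left[\Theta_1^V\right]\leq\frac{2}{\pi e}$.
\end{corollary}

\begin{remark}
We deduce the lower bound from \eqref{eq:Eldan} just as in \cite{PS}. Only the inequality ``$\leq$'' in \eqref{eq:Eldan} is used, and Section \ref{sec:mean} gives a short proof of it. A reader content to quote Eldan's formula may skip that section.
\end{remark}

\section{Preliminaries}

Let $\cB$ be the closed unit ball of $\R^n$, with boundary $\Sph$ and volume $\kappa_n=\pi^{n/2}/\Gamma(1+n/2)$. A \emph{convex body} is a nonempty compact convex set $\cK\subset\R^n$, and its \emph{support function} is $h_\cK(\bu):=\max_{\bx\in\cK}\langle\bx,\bu\rangle$. Negative powers of $0$ are read as $+\infty$.

The \emph{mixed volume} $V(\cK_1,\dots,\cK_n)$ of $n$ convex bodies is $1/n!$ times the coefficient of $\lambda_1\cdots\lambda_n$ in the polynomial $V(\lambda_1\cK_1+\dots+\lambda_n\cK_n)$, $\lambda_j\geq 0$. It is nonnegative, continuous, and symmetric, and $V(\cK,\dots,\cK)=V(\cK)$. We use two more of its basic properties; see \cite[Section 5.1]{Schneider}.

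\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} In each argument, it is translation invariant and nondecreasing under inclusion.
\item\label{M2} Given convex bodies $\cL_2,\dots,\cL_n$, there is a finite nonnegative Borel measure $\mu$ on $\Sph$ such that $V(\cK,\cL_2,\dots,\cL_n)=\int h_\cK\,d\mu$ for every convex body $\cK$.
\end{enumerate}
When $n=1$, the measure $\mu$ is counting measure on $\{-1,1\}$.

As in \cite{CPS,PS}, scaling turns the mean of $\Theta_1^V$ into a negative moment.

\begin{proposition}\label{prop:scaling}
For every $s>0$, we have $\E[\Theta_1^V]=s\,\E[V_s^{-2/n}]$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:scaling}]
The volume $V_t$ is nondecreasing in $t$ and has the law of $(t/s)^{n/2}V_s$. Hence
\[
\E\left[\Theta_1^V\right]=\int_0^\infty\PP(V_t\leq 1)\,dt=\int_0^\infty\PP\left(sV_s^{-2/n}\geq t\right)dt=s\,\E\left[V_s^{-2/n}\right].\qedhere
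\]
\end{proof}

\section{Proofs of the main results}

\subsection{The inverse volume process}\label{sec:inverse}

The following lemma exchanges one Brownian hull for a ball. We center the hull midway between the endpoints of the path, since this gives its support function a finite moment of order $-2$.

\begin{lemma}\label{lem:exchange}
Let $\cK:=\cH_1-\frac12\W_1$. For any deterministic convex bodies $\cL_2,\dots,\cL_n$,
\[
\E\left[V(\cK,\cL_2,\dots,\cL_n)^{-2}\right]\leq 4\,V(\cB,\cL_2,\dots,\cL_n)^{-2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
Fix $\bu\in\Sph$. Let $M$ and $X$ be the maximum and the final value of the linear Brownian motion $\langle\W_t,\bu\rangle$, $0\leq t\leq 1$. Then $h_\cK(\bu)=Z/2$, where $Z:=2M-X\geq 0$. By the reflection principle \cite[Proposition 2.8.1]{KS}, the pair $(M,Z)$ has density $\sqrt{2/\pi}\,ze^{-z^2/2}$ on $\{0\leq m\leq z\}$. So $Z$ has density $\sqrt{2/\pi}\,z^2e^{-z^2/2}$, as is familiar from Pitman's theorem \cite{Pitman}, and
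\[
\E\left[h_\cK(\bu)^{-2}\right]=4\sqrt{2/\pi}\int_0^\infty e^{-z^2/2}\,dz=4.
\]

Now take $\mu$ from \ref{M2}. Its total mass is $b:=V(\cB,\cL_2,\dots,\cL_n)$, and there is nothing to prove if $b=0$. Otherwise, Jensen's inequality for the probability measure $\mu/b$ gives
\[
\E\left[\left(\int h_\cK\,d\mu\right)^{-2}\right]\leq b^{-2}\int\E\left[h_\cK(\bu)^{-2}\right]\frac{\mu(d\bu)}{b}=4b^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:scaling} with $s=1$, Jensen's inequality, and the inequality ``$\leq$'' in \eqref{eq:Eldan} give the lower bound:
\[
\E\left[\Theta_1^V\right]\geq\E[V_1]^{-2/n}\geq\frac{2}{\pi}\Gamma(1+n/2)^{4/n}.
\]

For the upper bound, put
\[
\cK_j:=\conv\{\W_t:j-1\leq t\leq j\}-\tfrac12(\W_{j-1}+\W_j),\quad j=1,\dots,n.
\]
These are independent copies of $\cK$. Each has a translate inside $\cH_n$, so \ref{M1} gives $V_n\geq V(\cK_1,\dots,\cK_n)$. Apply Lemma \ref{lem:exchange} to each argument in turn, conditionally on the others:
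\begin{align}
\E\left[V_n^{-2}\right]\leq\E\left[V(\cK_1,\dots,\cK_n)^{-2}\right]&\leq 4\,\E\left[V(\cB,\cK_2,\dots,\cK_n)^{-2}\right]\nonumber\\
&\leq\dots\leq 4^n\,V(\cB,\dots,\cB)^{-2}=4^n\kappa_n^{-2}.\label{eq:negative}
\end{align}
By Proposition \ref{prop:scaling} with $s=n$ and the concavity of $x\mapsto x^{1/n}$,
\[
\E\left[\Theta_1^V\right]\leq n\,\E\left[V_n^{-2}\right]^{1/n}\leq 4n\,\kappa_n^{-2/n}=\frac{4n}{\pi}\Gamma(1+n/2)^{2/n}.
\]

The last inequality of the theorem says that $c_n:=n!\,\kappa_n^2/4^n\geq 1$. We have $c_0=c_1=1$, and for $n\geq 2$ the relation $\kappa_n=2\pi\kappa_{n-2}/n$ yields
\[
\frac{c_n}{c_{n-2}}=\frac{\pi^2}{4}\cdot\frac{n-1}{n}\geq\frac{\pi^2}{8}>1.\qedhere
\]
\end{proof}

\begin{remark}
Running the same proof with the exponent $-2/n$ in place of $-2$ gives the sharper bound $\E[\Theta_1^V]\leq 4n\,\kappa_n^{-2/n}\,\E[Z^{-2/n}]^n$. For $n=2$ this equals $16/\pi^2\approx 1.621$, slightly below the planar bound of about $1.665$ in \cite{CPS}.
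\end{remark}

\subsection{The expected volume}\label{sec:mean}

To prove ``$\leq$'' in \eqref{eq:Eldan}, we borrow from fluctuation theory the device of killing the path at an exponential time. Let $\zeta$ be exponential with mean $2$ and independent of $\W$. By scaling, $\E[V_\zeta]=2^{n/2}\Gamma(1+n/2)\,\E[V_1]$, so the required inequality is equivalent to Lemma \ref{lem:mean} below.

We recall two classical formulas for a convex body $\cL\subset\R^n$, $n\geq2$, with interior points. Its \emph{face} with normal $\bu$ is $\{\bx\in\cL:\langle\bx,\bu\rangle=h_\cL(\bu)\}$. Its \emph{surface area measure} $\sigma_\cL$ assigns to a Borel set $U\subset\Sph$ the $(n-1)$-dimensional Hausdorff measure of the union of the faces with normals in $U$. First, $nV(\cL)=\int h_\cL\,d\sigma_\cL$. Second, Cauchy's formula states that $\sigma_\cL(\Sph)$ is $n\kappa_n/\kappa_{n-1}$ times the average $(n-1)$-dimensional volume of the orthogonal projections of $\cL$ onto hyperplanes. See \cite[Sections 4.2, 5.1, and 5.3]{Schneider}.

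\begin{lemma}\label{lem:mean}
For every $n\geq 1$, we have $\E[V_\zeta]\leq\kappa_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Write $h$ for the support function of $\cH_\zeta$. The first passage time $\tau_a$ of linear Brownian motion to $a>0$ satisfies $\E[e^{-\tau_a/2}]=e^{-a}$; see \cite[Section 2.8]{KS}. Thus $\PP(h(\bu)\geq a)=e^{-a}$ for each $\bu\in\Sph$. For $n=1$, this gives $\E[V_\zeta]=\E[h(1)+h(-1)]=2=\kappa_1$.

Let $n\geq 2$ and assume the lemma in dimension $n-1$. By \eqref{eq:negative} and scaling, $\cH_\zeta$ almost surely has interior points. Let $\sigma$ be its surface area measure. The projection of $\W$ onto a hyperplane is a standard Brownian motion there, so Cauchy's formula gives $\E[\sigma(\Sph)]\leq n\kappa_n$.

Fix $a>0$ and a nonempty Borel set $U\subset\Sph$ of diameter at most $\varepsilon$, and let
\[
T:=\inf\Big\{t\geq 0:\sup_{\bu\in U}\langle\W_t,\bu\rangle\geq a\Big\}.
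\]
If $\bu\in U$ and $h(\bu)>a$, then $T<\zeta$, and the maximum of $\langle\W_t,\bu\rangle$ over $[0,\zeta]$ is attained only after $T$. So $\cH_\zeta$ and $\cH':=\conv\{\W_t:T\leq t\leq\zeta\}$ have the same face with normal $\bu$. Given $T<\zeta$, the body $\cH'-\W_T$ has the law of $\cH_\zeta$, by the strong Markov property and the memorylessness of $\zeta$. Therefore
\begin{equation}\label{eq:cap}
\E\big[\sigma(U\cap\{h>a\})\big]\leq\PP(T<\zeta)\,\E[\sigma(U)].
\end{equation}
For any $\bu_0\in U$, we have
\[
\PP(T<\zeta)\leq\PP\Big(h(\bu_0)+\varepsilon\max_{t\leq\zeta}\|\W_t\|\geq a\Big).
\]
The right-hand side does not depend on $\bu_0$, by rotational invariance, and it decreases to $e^{-a}$ as $\varepsilon\downarrow 0$. Summing \eqref{eq:cap} over a finite partition of $\Sph$ into such sets $U$ and letting $\varepsilon\downarrow 0$, we obtain $\E[\sigma(\{h>a\})]\leq n\kappa_ne^{-a}$. Since $h\geq 0$,
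\[
n\,\E[V_\zeta]=\E\left[\int h\,d\sigma\right]=\int_0^\infty\E\big[\sigma(\{h>a\})\big]\,da\leq n\kappa_n.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ}
A. Bolotin and D. Zaporozhets, \emph{Expected mixed volumes of convex hulls of random walks and L\'evy processes}, arXiv:2610.10228, 2026.

\bibitem{CPS}
W. Cygan, H. Panzo, and S. \v{S}ebek, \emph{Bounds on the size of the convex hull of planar Brownian motion and related inverse processes}, arXiv:2307.09440, 2023.

\bibitem{Eldan}
R. Eldan, \emph{Volumetric properties of the convex hull of an $n$-dimensional Brownian motion}, Electron. J. Probab. \textbf{19} (2014), no.~45, 1--34.

\bibitem{Kabluchko}
Z. Kabluchko, \emph{Brownian convex hulls in arbitrary dimension: absorption and intersection probabilities}, arXiv:2611.00381, 2026.

\bibitem{KZ}
Z. Kabluchko and D. Zaporozhets, \emph{Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls}, Trans. Amer. Math. Soc. \textbf{368} (2016), no.~12, 8873--8899.

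\bibitem{KS}
I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, second ed., Springer, New York, 1991.

\bibitem{MW}
I. Molchanov and F. Wespi, \emph{Convex hulls of L\'evy processes}, arXiv:1512.07015, 2015.

\bibitem{PS}
H. Panzo and E. Socher, \emph{Bounds on some geometric functionals of high dimensional Brownian convex hulls and their inverse processes}, arXiv:2407.08712, 2024.

\bibitem{Pitman}
J. W. Pitman, \emph{One-dimensional Brownian motion and the three-dimensional Bessel process}, Adv. in Appl. Probab. \textbf{7} (1975), 511--526.

\bibitem{Schneider}
R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second expanded ed., Cambridge University Press, Cambridge, 2014.

\bibitem{Vitale}
R. A. Vitale, \emph{Expected absolute random determinants and zonoids}, Ann. Appl. Probab. \textbf{1} (1991), 293--300.

\end{thebibliography}

\end{document}
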